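\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\V}{\mathcal V}
\newcommand{\Loc}{\mathcal L}
\newcommand{\Sb}{\mathcal S}
\newcommand{\B}{\mathfrak B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}

\title[One EPR pair and random quantum correlations]{One EPR pair and shared randomness approximate almost every quantum correlation matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum correlation matrices of two parties with $n$ dichotomic measurements each form a convex body $\Q\subset\R^{n\times n}$, some of whose points require Hilbert spaces of dimension exponential in $\sqrt n$. We ask how much entanglement a random point requires when shared randomness is free. We prove that if $\gamma$ is uniformly distributed in $\Q$ then, for every fixed $\epsilon>0$ and with probability tending to $1$ as $n\to\infty$, $\gamma$ is nonlocal while $(1-\epsilon)\gamma$ can be produced with a single EPR pair. In particular, the correlations of one EPR pair have asymptotically the same volume radius as $\Q$. For the correlations given by independent Haar distributed unit vectors in $\R^m$, with $\alpha=\frac mn\in(0,1]$ fixed, we show that with probability tending to $1$ at most $\frac1\alpha+3$ EPR pairs produce $\gamma$ exactly, and that for small $\alpha$ a number of qubits of order $\frac1\alpha$ is necessary.
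\end{abstract}

\section*{Introduction}

Suppose that Alice and Bob share a state $\rho$ on $H_1\otimes H_2$ and that each of them chooses one of $n$ measurements with outcomes $\pm1$. The expected products of their outcomes form the \emph{quantum correlation matrix}
$$\gamma_{i,j}=\Tr\big((A_i\otimes B_j)\rho\big),\qquad i,j=1,\dots,n,$$
where the $A_i$ and $B_j$ are self-adjoint contractions. We write $\Q$ for the set of these matrices. Tsirelson \cite{Ts} proved that $\gamma\in\Q$ exactly when $\gamma_{i,j}=\langle u_i,v_j\rangle$ for vectors in the unit ball of a real Hilbert space. The matrices that can be obtained from shared randomness alone are called \emph{local}. They form the convex hull $\Loc$ of the sign matrices of rank one.

Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva \cite{GJPV} asked how common nonlocality is in $\Q$. They sampled the $u_i$ and $v_j$ independently from the unit sphere of $\R^m$, with $\alpha=\frac mn$ fixed, and showed that $\gamma$ is typically nonlocal for $\alpha\le0.004$ and typically local for $\alpha>2$. The first range was extended to $\alpha\le 0.1269$ in \cite{GLPV}, where it is also proved that the boundary point of $\Q$ in a uniformly random direction is typically nonlocal. The Lebesgue measure on $\Q$ has been studied exactly for $n=2$ \cite{Cab} and numerically in larger scenarios \cite{DBAC}.

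One reason given in \cite{GJPV} for sampling vectors instead of states and observables is that very large Hilbert spaces seem to be needed to explore $\Q$. This leads to the question of the present work: how much entanglement does a random quantum correlation require? We let the parties use unlimited shared randomness. Without it, local dimension $d$ forces $\gamma$ to have rank at most $d^2$, so that small dimensions give sets of measure zero (see \cite{dV}). Accordingly, let $\Q_d$ be the convex hull of the correlations obtained with $H_1=H_2=\C^d$, and let
$$\V_r=\operatorname{conv}\big\{(\langle x_i,y_j\rangle)_{i,j=1}^n:\ x_i,y_j\in\R^r,\ |x_i|\le1,\ |y_j|\le 1\big\}.$$
Then $\V_1=\Loc$, and Tsirelson's construction produces every element of $\V_r$ from $\lfloor r/2\rfloor$ EPR pairs and shared randomness. In particular $\V_3\subset\Q_2$ consists of mixtures of spin measurements on a single EPR pair.

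For the worst correlations the answer is unbounded. Some extreme points of $\Q$ need dimension exponential in $\sqrt n$ \cite{Ts,Sl}. Noise helps, since $(1-\frac Cr)\Q\subset\V_r$ (see \cite{OV} and the references there), but no fixed dimension is enough: for every $d$ there is an $\epsilon>0$ such that $(1-\epsilon)\Q\not\subset\Q_d$ for large $n$ \cite{VP,BBT}. Our main result says that a typical correlation behaves very differently.

\begin{theorem}\label{main}
Let $\gamma$ be distributed according to the normalized Lebesgue measure on $\Q\subset\R^{n\times n}$, and fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[a)] For some $c(\epsilon)>0$ and all large $n$, the matrix $\big(\sqrt{15/16}+\epsilon\big)\gamma$ is nonlocal with probability at least $1-e^{-c(\epsilon)n^2}$. In particular $\vol(\Loc)/\vol(\Q)\le e^{-cn^2}$ for some $c>0$ and all large $n$.
\item[b)] $(1-\epsilon)\gamma\in\V_3$ with probability tending to one as $n$ tends to infinity.
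\item[c)] $\big(\vol(\V_3)/\vol(\Q)\big)^{1/n^2}$ tends to one as $n$ tends to infinity.
\end{itemize}
\end{theorem}

The matrix $(1-\epsilon)\gamma$ is what one observes if the outcomes are replaced by random ones with probability $\epsilon$. Thus a typical quantum correlation needs entanglement even with $3\%$ of noise, and one EPR pair is enough with any fixed positive amount of noise. Equivalently, no correlation Bell inequality, even one designed for the given $\gamma$, separates it from $\Q_2$ by a constant factor. Part a) transfers an estimate of \cite{GLPV} to the Lebesgue measure, and the main work is in part b). The same conclusion holds for the random boundary points of \cite{GLPV}, by Corollary \ref{invariant} below.

The correlations sampled in \cite{GJPV} have rank $\alpha n$, and for small $\alpha$ they are far from typical. We determine the order of the entanglement that they require.

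\begin{theorem}\label{vectors}
Fix $\alpha\in(0,1]$ and let $m=\lfloor\alpha n\rfloor$. Let $u_1,\dots,u_n,v_1,\dots,v_n$ be independent and uniformly distributed in the unit sphere of $\R^m$, and let $\gamma=(\langle u_i,v_j\rangle)_{i,j=1}^n$. The following statements hold with probability tending to one as $n$ tends to infinity.
\begin{itemize}
\item[a)] $\gamma\in\V_r$ for any fixed integer $r>\frac2\alpha+4$. Hence at most $\frac1\alpha+3$ EPR pairs and shared randomness produce $\gamma$ exactly.
\item[b)] $\gamma\notin\Q_d$ for any fixed $d$ with $\alpha\log(2d)\le c_0$, where $c_0>0$ is a universal constant.
\end{itemize}
\end{theorem}

So, as $\alpha$ decreases, the correlation leaves each of the sets $\Loc=\Q_1\subset\Q_2\subset\cdots$, and the least dimension that produces it is $\exp(\Theta(1/\alpha))$. The order of magnitude in part a), with a worse constant, could also be deduced from \cite{GLPV} and the inclusion $(1-\frac Cr)\Q\subset\V_r$.

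Our results concern the correlators of dichotomic measurements only. We do not know whether one can take $\epsilon=0$ in part b) of Theorem \ref{main}, or replace $\V_3$ by $\V_2$. We also leave open the regime in which $\alpha$ tends to zero with $n$.

To prove Theorem \ref{main} we must find random unit vectors in $\R^3$ with prescribed expected inner products. Projecting Tsirelson's vectors at random and then normalizing loses a constant factor. We grow the $2n$ vectors together instead, by small Gaussian steps that are orthogonal to their current positions, so that their lengths remain almost equal. The step is given by an explicit sum of alternating words in two operators, and free probability shows that it has the desired covariance as long as a simple spectral condition holds. For the Lebesgue measure on $\Q$ and dimension three, the condition reads $0.812\ldots\ge\frac23$.

Walks with orthogonal increments are used in discrepancy theory \cite{LM} and in the optimization of spin glasses \cite{Su,Mo}, where they have also been analysed with free probability \cite{JSS}. There the aim is to find one good point, whereas here the whole covariance matrix is prescribed. A related existence result is the theorem of Idel and Wolf \cite{IW} that every unitary matrix maps some vector of phases to a vector of phases.

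Section \ref{prelim} collects the tools that we need. The walk is constructed in Section \ref{walk}, and Theorem \ref{main} is deduced in Section \ref{uniform}. Sections \ref{upper} and \ref{lower} contain the two parts of Theorem \ref{vectors}.

\section{Preliminary results}\label{prelim}

We denote by $\tau$ the normalized trace of a square matrix, by $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ the trace, Hilbert--Schmidt and operator norms, and by $\langle\cdot,\cdot\rangle$ the inner product of vectors or of matrices. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$. For $T\in\R^{n\times n}$ and a set $\mathcal K$ of matrices we put
$$\dist(T,\mathcal K)=\frac1n\inf_{S\in\mathcal K}\|T-S\|_1,\qquad \Sb=\{T:\|T\|_1\le n\}.$$
Since $\|XY^t\|_1\le\|X\|_2\|Y\|_2$, we have $\Loc\subset\V_r\subset\Q\subset\Sb$. All these convex bodies are invariant under permutations and sign changes of the rows and of the columns. Consequently they are also stable under multiplication of a row or a column by a number in $[-1,1]$.

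Unless stated otherwise, $U$ and $V$ are independent Haar distributed matrices in $\mathcal O(n)$. A random matrix is \emph{bi-orthogonally invariant} if its law is unchanged by left and right multiplication by orthogonal matrices. It is then distributed as $U\Sigma V^t$, where the diagonal matrix $\Sigma$ of its singular values is independent of $(U,V)$.

We use three known facts about local correlations.

\begin{prop}\label{local}
\begin{itemize}
\item[(i)] (Grothendieck's inequality) $\Q\subset 2\Loc$.
\item[(ii)] \cite[Lemma 3.3]{GJPV} If all the rows, or all the columns, of $T$ have Euclidean norm at most $1$, then $T\in\sqrt2\,\Loc$.
\item[(iii)] \cite[Proposition 3.1]{GLPV} With high probability, $\max_{S\in\Loc}\langle U,S\rangle\le(\sqrt{15/16}+o(1))n$.
\end{itemize}
\end{prop}

The next statement is concentration of measure on $SO(n)\times SO(n)$ \cite[Theorem 5.17]{Me}. The invariance assumption reduces $\mathcal O(n)$ to $SO(n)$.

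\begin{prop}\label{conc}
Let $f(U,V)$ be $\lambda$-Lipschitz for the Hilbert--Schmidt distance and unchanged when the first row of $U$ or of $V$ changes sign. Then, for a universal $c>0$ and $n\ge3$,
$$\Pr(|f-\E f|>t)\le2e^{-cnt^2/\lambda^2}.$$
\end{prop}

Kabluchko, Prochno and Th\"ale proved that the singular value distribution of a uniform point of $\Sb$ satisfies a large deviation principle with speed $n^2$ and a good rate function, whose minimizer is an Ullman law. We need the following consequence.

\begin{theorem}[{\cite[Theorem 1.5 and Corollary 1.6]{KPT1}}]\label{ullman}
Let $\Sigma$ be the matrix of singular values of a uniform point of $\Sb$. Let $\sigma=\pi u\cos\varphi$, with $u$ and $\varphi$ independent and uniform in $[0,1]$ and $[0,\frac\pi2]$. For every bounded continuous $f$ and every $\delta>0$ there is $c>0$ such that, for large $n$,
$$\Pr\big(|\tau(f(\Sigma))-\E f(\sigma)|>\delta\big)\le e^{-cn^2}.$$
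\end{theorem}

Note that $0\le\sigma\le\pi$ and that
\begin{equation}\label{moments}
\E\sigma=1,\qquad \E\sqrt\sigma=\frac{2\,\Gamma(3/4)}{3\,\Gamma(5/4)}=0.901\ldots
\end{equation}

Our walk will produce diagonal matrices that depend on $U$ and $V$, so we need asymptotic freeness to hold for all diagonal matrices at once. Let $\mathcal D$ be the set of real diagonal $n\times n$ matrices with trace zero and operator norm at most $1$. We call a pair $(U,V)$ \emph{$(k,\delta)$-free} if $|\tau(F_1\cdots F_l)|\le\delta$ whenever $1\le l\le k$ and each $F_j$ is taken from one of the families $\mathcal D$, $U^t\mathcal DU$, $V^t\mathcal DV$, with consecutive factors taken from different families. The following lemma is essentially known; see \cite{JK} for more general statements based on the same idea.

\begin{lemma}\label{free}
For every $k$ and $\delta>0$ there is $c>0$ such that, for large $n$, the pair $(U,V)$ is $(k,\delta)$-free with probability at least $1-e^{-cn^2}$.
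\end{lemma}

\begin{proof}
Fix the pattern of families and the diagonal matrices. The three families are asymptotically free \cite{Vo,CS}, so $\E\tau(F_1\cdots F_l)\to0$. The convergence is uniform in the choice of the diagonal matrices, because every sequence of choices has a subsequence with convergent joint moments. The trace is an $O(k/\sqrt n)$-Lipschitz function of $(U,V)$. By Proposition \ref{conc}, its modulus exceeds $\delta/2$ with probability at most $2e^{-c'n^2}$. The set $\mathcal D$ has a $\frac{\delta}{2k}$-net in operator norm with $e^{O(n)}$ points, and a union bound over the patterns and the net concludes the proof.
\end{proof}

Finally, we need to pass from approximation in trace norm to membership in a multiple of $\V_r$. We say that a matrix is \emph{$(\delta,\epsilon)$-flat} if any $\delta n$ or fewer entries from one row, or from one column, form a vector of Euclidean norm at most $\epsilon$.

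\begin{lemma}\label{clean}
If $T$ is $(\delta,\epsilon)$-flat and $\dist(T,\V_r)\le\delta^2$, then $T\in(1+2\delta+3\epsilon)\V_r$.
\end{lemma}

\begin{proof}
Write $T=S+XY^t$ with $S\in\V_r$ and $\|X\|_2^2=\|Y\|_2^2\le\delta^2n$. Let $I$ and $J$ be the sets of rows of $X$ and of $Y$ whose squared norm exceeds $\delta$. Each has at most $\delta n$ elements. The restriction of $T$ to $I^c\times J^c$, extended by zeros, belongs to $\V_r+\delta\Q\subset(1+2\delta)\V_r$. Its restrictions to $I\times\{1,\dots,n\}$ and to $I^c\times J$ both belong to $\sqrt2\epsilon\Loc$, by flatness and Proposition \ref{local}(ii).
\end{proof}

Flatness will come from two results on log-concave measures, in which $C$ is a universal constant.

\begin{theorem}\label{logconcave}
\begin{itemize}
\item[(i)] \cite{KL} If the uniform measure on a convex body $\mathcal K\subset\R^N$ has covariance $s^2I$, then $s\le C\vol(\mathcal K)^{1/N}$.
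\item[(ii)] \cite{ALLPT} If $X$ is a centered log-concave vector in $\R^n$ with covariance $I$, then for $1\le k\le n$
$$\Pr\Big(\max_{|J|=k}\Big(\sum_{j\in J}X_j^2\Big)^{1/2}\ge C\sqrt k\log\frac{en}k\Big)\le e^{-\sqrt{k/\log(ek)}}.$$
\end{itemize}
\end{theorem}

\begin{lemma}\label{flat}
Let $T$ be uniform in $\Sb$, or uniform in $\Q$, or equal to $U\Sigma V^t$ with $\Sigma$ deterministic and $\|\Sigma\|_\infty\le\Lambda$. For every $\epsilon>0$ there is $\delta\in(0,\epsilon)$, depending only on $\epsilon$ and $\Lambda$, such that $T$ is $(\delta,\epsilon)$-flat with high probability, uniformly in $\Sigma$.
\end{lemma}

\begin{proof}
In the first two cases the symmetries show that $T$ is centered with covariance $s^2I$. The mean width of $\Sb$ is $O(\sqrt n)$, since a standard Gaussian matrix has operator norm $O(\sqrt n)$ in expectation. Urysohn's inequality gives $\vol(\Sb)^{1/n^2}=O(n^{-1/2})$, so $s=O(n^{-1/2})$ by Theorem \ref{logconcave}(i). Each row and each column is log-concave, being a marginal of $T$. We apply Theorem \ref{logconcave}(ii) with $k=\lceil\delta n\rceil$ to these $2n$ vectors and obtain flatness with $\epsilon=O(\sqrt\delta\log(e/\delta))$.

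In the third case each row and each column is distributed as a number in $[0,\Lambda]$ times $g/|g|$, with $g$ a standard Gaussian vector. We apply the same estimate to $g$, and use that $|g|\ge\sqrt n/2$ except with exponentially small probability.
\end{proof}

\section{A random walk with prescribed covariance}\label{walk}

The following theorem is the key to the paper.

\begin{theorem}\label{core}
Let $r\ge2$ be an integer, $\Lambda\ge1$ and $\epsilon>0$. There is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn^2}$, the inequality
$$\dist(U\Sigma V^t,\V_r)\le\epsilon$$
holds for every diagonal matrix $\Sigma$ with
\begin{equation}\label{cond}
0\le\Sigma\le\Lambda I,\qquad\tau(\Sigma)=1,\qquad\tau(\Sigma^{1/2})^2\ge\frac2r.
\end{equation}
\end{theorem}

By Lemma \ref{free}, it suffices to find $k$ and $\delta$ such that the conclusion holds for all $(k,\delta)$-free pairs when $n$ is large. If there were no such $k$ and $\delta$, we could find counterexamples $(U,V,\Sigma)$ in dimensions $n\to\infty$ that are $(k_n,\delta_n)$-free with $k_n\to\infty$ and $\delta_n\to0$. We therefore fix a \emph{deterministic} sequence of triples with this freeness property and satisfying (\ref{cond}), and we prove that $\dist(U\Sigma V^t,\V_r)\to0$.

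We also fix an integer $K\ge1$. Until the walk is introduced, the constants in $O(\cdot)$ depend only on $r,\Lambda,K$, and the terms $o(1)$ are uniform in all other choices.

Let $N=2n$. We split $\{1,\dots,N\}$ into two \emph{halves}, one for Alice and one for Bob. Let $\B$ be the commutative algebra of the symmetric matrices
$$b=\begin{pmatrix}UaU^t&Ua'V^t\\Va'U^t&VaV^t\end{pmatrix},\qquad a,a'\text{ real and diagonal}.$$
We call $b\in\B$ \emph{centered} if $\tau(b)=0$, that is, if $\tau(a)=0$. We call a diagonal $N\times N$ matrix \emph{balanced} if its entries add up to zero on each half.

\begin{lemma}\label{words}
Let $w$ be a nonempty product of $O(1)$ factors of norm $O(1)$, which are alternately centered elements of $\B$ and balanced diagonal matrices. If $p$ is the identity or the coordinate projection onto one of the halves, then $\tau(pw)=o(1)$.
\end{lemma}

\begin{proof}
If $w$ is a single element of $\B$, the trace is zero. Otherwise, conjugate by $U\oplus V$. A balanced matrix becomes $U^tDU\oplus V^tD'V$ with $D,D'$ traceless, and an element of $\B$ becomes $\left(\begin{smallmatrix}a&a'\\a'&a\end{smallmatrix}\right)$ with $a$ traceless. Expand a diagonal block of $w$ as a sum of products of $n\times n$ matrices. In each product, two successive factors conjugated by the same matrix ($U$ or $V$) are separated by a traceless $a$. Two successive factors conjugated by different matrices are separated by some $a'$. Split every $a'$ into a traceless matrix and a scalar. All the resulting products are, up to bounded factors, of the kind that appears in the definition of a $(k,\delta)$-free pair.
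\end{proof}

Let $\Gamma\in\B$ be given by $a=a'=\Sigma$. Its upper right block is $U\Sigma V^t$, and its eigenvalues are those of $2\Sigma$ together with $n$ zeros. We define
$$P=\frac{\Gamma^{1/2}}{\tau(\Gamma^{1/2})},\qquad M=P-I,\qquad\mu=\tau(P^2)=\frac2{\tau(\Sigma^{1/2})^2},\qquad v=\frac1{r-1}.$$
Then $M$ is a centered element of $\B$ and $P^2=\mu\Gamma$. The last condition in (\ref{cond}) says precisely that
\begin{equation}\label{rho}
\rho:=v\,\tau(M^2)=\frac{\mu-1}{r-1}\le1.
\end{equation}

A \emph{configuration} is a family $x=(x_1,\dots,x_N)$ of nonzero vectors of $\R^r$. For $\xi\in\R^r\setminus\{0\}$, let $\Pi(\xi)$ be the orthogonal projection onto $\xi^\perp$ and let $R(\xi)=(1+v)\Pi(\xi)-I$. The matrix $R(\xi)$ has mean zero when the direction of $\xi$ is uniformly distributed. Given $x$, we consider the operator $R=\bigoplus_iR(x_i)$ on $\R^N\otimes\R^r$, where the elements of $\B$ act on the first factor. Its eigenvalues are $-1$ and $v$, so
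\begin{equation}\label{square}
R^2=vI+(v-1)R.
\end{equation}

We want a step that lies in the range of $I+R$, to be orthogonal to each $x_i$, and essentially in the range of $I+M$, to have covariance $\Gamma$. The formal sum of all alternating words in $R$ and $M$ is divisible on the left by both operators, and we use a truncation of it. Put
$$Z_k=R(MR)^k,\qquad J=\sum_{k=0}^{K-1}Z_k,\qquad Y=(I+MJ)P.$$
Since $R+RMJ=J+Z_K$, we have
\begin{equation}\label{two}
(I+R)Y=P+(PJ+Z_K)P.
\end{equation}
Finally, let
$$\theta=\mu\sum_{k=0}^K\rho^k,\qquad \eta=\frac{\mu\rho^K}{r\theta},\qquad S(x)=\frac{(I+R)Y}{\sqrt{r(1+v)\theta}},\qquad Q(x)=S(x)S(x)^t.$$
Note that $\|S(x)\|_\infty=O(1)$, and that $\eta\le\frac1{K+1}$ by (\ref{rho}).

We denote the $r\times r$ blocks of $Q(x)$ by $Q(x)_{i,j}$, and we write $\Tr_rQ(x)$ for the $N\times N$ matrix of their traces. For two configurations, let $\Delta(x,x')$ be the largest modulus of an entry of the averages of $R(x_i)$, of $R(x_i')$ and of $R(x_i)\otimes R(x'_i)$ over either half.

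\begin{lemma}\label{step}
Let $F(x)=\Tr_rQ(x)-(1-\eta)\Gamma-\eta I$. For all configurations $x$ and $x'$,
\begin{align}
\frac1N\sum_{i=1}^N\big\|Q(x)_{i,i}-v\Pi(x_i)\big\|_\infty&\le O(\Delta(x,x'))+o(1),\label{diag}\\
\big|\tau(F(x)F(x'))\big|&\le O(\Delta(x,x'))+o(1).\label{offdiag}
\end{align}
\end{lemma}

\begin{proof}
A \emph{reduced word} is a nonempty alternating product of copies of $R$ and centered elements of $\B$. All the linear combinations below have $O(1)$ terms, with coefficients, lengths and norms of the letters of size $O(1)$.

We claim that for $b\in\B$ and $0\le k,l\le K$,
\begin{equation}\label{key}
Z_kbZ_l=\delta_{k,l}\,\tau(b)\,v\rho^kI+w,
\end{equation}
where $w$ is a combination of reduced words, each of which begins or ends with $R$. If $b$ is centered, the left side is itself such a word, so we may assume $b=I$. The case $k=l=0$ is (\ref{square}). If $k=0<l$, then $Z_0Z_l=(v-1)Z_l+vMZ_{l-1}$, and the case $l=0<k$ is symmetric. If $k,l\ge1$, then
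$$Z_kZ_l=(v-1)Z_{k+l}+vZ_{k-1}M^2Z_{l-1},$$
and (\ref{key}) follows by induction, since $v\tau(M^2)=\rho$.

We will also use the following remark. Each of the $r^2$ components of $R$ is a diagonal $N\times N$ matrix, at distance at most $\Delta=\Delta(x,x')$ from a balanced one. The same is true of the product of a component for $x$ and a component for $x'$. Such matrices can thus be treated as balanced in Lemma \ref{words}, at a cost $O(\Delta)$.

\emph{Proof of (\ref{diag}).} We have
$$YY^t=P^2+MJP^2+P^2JM+M(JP^2J)M.$$
By (\ref{key}), this equals $b_*=P^2+\mu v\sum_{k<K}\rho^kM^2$ plus a combination of reduced words that begin or end with $M$. Moreover $\tau(b_*)=\theta$. Hence $YY^t-\theta I$ is a combination of reduced words that begin or end with a letter from $\B$.

Each component of such a word is a sum of products $w$ to which Lemma \ref{words} applies. Let $D$ be the diagonal matrix of the signs of the diagonal entries of $w$. It is a balanced matrix plus a combination of the two coordinate projections. Placing it next to the end of $w$ that lies in $\B$, we obtain
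$$\frac1N\sum_i|w_{i,i}|=\tau(Dw)=\tau(wD)=O(\Delta)+o(1).$$
So the blocks $(YY^t)_{i,i}$ are close to $\theta I$ on average. This gives (\ref{diag}), because
$$Q(x)_{i,i}=\frac{1+v}{r\theta}\,\Pi(x_i)(YY^t)_{i,i}\Pi(x_i)\quad\text{and}\quad\frac{1+v}r=v.$$

\emph{Proof of (\ref{offdiag}).} Let $\mathcal N$ denote the combinations of products $b_0Rb_1\cdots Rb_k$ with $k\ge1$, $b_j\in\B$, and $b_1,\dots,b_{k-1}$ centered. Multiply the right side of (\ref{two}) by its transpose and apply (\ref{key}) with $b=P^2$. Modulo $\mathcal N$ we get
$$\Big(1+\mu v\sum_{k<K}\rho^k\Big)P^2+\mu v\rho^KI=(1+v)\theta\big((1-\eta)\Gamma+\eta I\big),$$
where we have used $\mu v=\rho+v$ and $P^2=\mu\Gamma$. Therefore $F(x)$ is the partial trace of an element of $\mathcal N$. It is a combination of products $b_0D_1b_1\cdots D_kb_k$, with $k\ge1$ and centered interior letters, in which the $D_j$ are components of $R$. The same holds for $F(x')$, so we have to bound terms of the form
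$$\tau\big(b_0D_1\cdots D_k\,(b_kb'_0)\,D'_1\cdots D'_lb'_l\big).$$
Split each of $b_0$, $b_kb_0'$ and $b_l'$ into a centered element and a scalar. When the middle one is replaced by a scalar, regard $D_kD_1'$ as a single letter. In every case we obtain a nonempty alternating product, whose trace is $O(\Delta)+o(1)$ by Lemma \ref{words} and the remark above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
Fix an integer $\ell\ge1$ and let $h=1/\ell$. Let the configuration $X^0$ consist of independent vectors, uniform in the sphere of radius $\sqrt h$, and define
$$X^{t+1}=X^t+\sqrt h\,S(X^t)g^t,\qquad t=0,\dots,\ell-1,$$
where the $g^t$ are independent standard Gaussian vectors in $\R^N\otimes\R^r$. The increment of $X_i^t$ is orthogonal to $X_i^t$, so $|X_i^t|\ge\sqrt h$ at all times. In this region $\Pi$ and $R$ are Lipschitz.

We compare each coordinate with the chain in $\R^r$ that has the same initial law and satisfies
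$$\xi^{t+1}=\xi^t+\sqrt{hv}\,\Pi(\xi^t)\zeta^t,$$
where the $\zeta^t$ are independent standard Gaussian vectors. The law of $\xi^t$ is rotation invariant. Also, $|\xi^\ell|^2-h$ is a $\chi^2$ variable with $\ell(r-1)$ degrees of freedom divided by its mean. Hence
\begin{equation}\label{chi}
\E(|\xi^\ell|-1)^2\le\E(|\xi^\ell|^2-1)^2=h^2+2hv\le3h.
\end{equation}

Let $\tilde X$ and $\tilde\xi$ be independent copies of the two processes. We claim that, for each $t\le\ell$, each half $H$ and each bounded Lipschitz function $\phi$,
\begin{equation}\label{lln}
\frac1n\sum_{i\in H}\phi(X_i^t,\tilde X_i^t)\longrightarrow\E\phi(\xi^t,\tilde\xi^t)\quad\text{in probability}.
\end{equation}
For $t=0$ this is the law of large numbers. Assume that it holds at time $t$. Since $\E R(\xi^t)=0$, it follows that
\begin{equation}\label{delta}
\Delta(X^t,\tilde X^t)\longrightarrow0\quad\text{in probability}.
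\end{equation}
Condition on $(X^t,\tilde X^t)$. The average at time $t+1$ is an $O(n^{-1/2})$-Lipschitz function of the new Gaussian vectors, so its conditional variance tends to zero. Its conditional mean depends only on the positions and on the diagonal blocks of $Q(X^t)$ and $Q(\tilde X^t)$. By (\ref{diag}), (\ref{delta}) and the uniform continuity of the matrix square root, this mean differs from $\frac1n\sum_{i\in H}\phi_1(X_i^t,\tilde X_i^t)$ by a term that tends to zero in probability. Here $\phi_1$ is the expectation of $\phi$ after one step of the chain $(\xi,\tilde\xi)$. The function $\phi_1$ is bounded and Lipschitz in the region considered, so the induction hypothesis gives (\ref{lln}) at time $t+1$.

We now compute the expected inner products. Since $X^t$ is a martingale,
$$\big(\E\langle X_i^\ell,X_j^\ell\rangle\big)_{i,j=1}^N=hI+(1-\eta)\Gamma+\eta I+h\sum_{t<\ell}\E F(X^t).$$
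The matrices $F$ are symmetric and uniformly bounded. Independence, (\ref{offdiag}) and (\ref{delta}) give
$$\frac1N\|\E F(X^t)\|_2^2=\E\,\tau\big(F(X^t)F(\tilde X^t)\big)\longrightarrow0,$$
and so $\|\E F(X^t)\|_1=o(n)$. Let $A$ and $B$ be the $n\times r$ matrices whose rows are the vectors $X_i^\ell$ of the first and the second half. Looking at the upper right block, we find
$$\big\|\E AB^t-U\Sigma V^t\big\|_1\le(\eta+o(1))n.$$

Let $\bar A$ and $\bar B$ be obtained by normalizing the rows, so that $\E\bar A\bar B^t\in\V_r$. The fourth moments of the $X_i^\ell$ are bounded independently of $n$. Thus (\ref{lln}) and (\ref{chi}) show that $\E\|A-\bar A\|_2^2$ and $\E\|B-\bar B\|_2^2$ are at most $(3h+o(1))n$, and that $\E\|B\|_2^2=(1+h+o(1))n$. By the Cauchy--Schwarz inequality,
$$\big\|\E AB^t-\E\bar A\bar B^t\big\|_1\le\E\|A-\bar A\|_2\|B\|_2+\E\|\bar A\|_2\|B-\bar B\|_2\le(5\sqrt h+o(1))n.$$
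We conclude that $\limsup\dist(U\Sigma V^t,\V_r)\le\frac1{K+1}+5\sqrt h$. Since $K$ and $\ell$ are arbitrary, the theorem follows.
\end{proof}

For a nonzero matrix $T$ with singular values $\Sigma$, put $\kappa(T)=\tau(\Sigma^{1/2})^2/\tau(\Sigma)$. Two applications of H\"older's inequality give
\begin{equation}\label{holder}
\kappa(T)\ge\frac{\tau(\Sigma)^2}{\tau(\Sigma^2)}\ge\frac{\tau(\Sigma^2)^2}{\tau(\Sigma^4)}.
\end{equation}

\begin{corollary}\label{invariant}
Fix $r\ge2$ and $\Lambda\ge1$. Let $T$ be bi-orthogonally invariant and suppose that, with high probability, $0<\|T\|_\infty\le\Lambda\|T\|_1/n$ and $\kappa(T)\ge2/r$. Then, for every $\epsilon>0$ and with high probability,
$$T\in(1+\epsilon)\frac{\|T\|_1}n\,\V_r.$$
\end{corollary}

\begin{proof}
Divide $T$ by $\|T\|_1/n$, condition on the singular values, and combine Theorem \ref{core} with Lemmas \ref{flat} and \ref{clean}.
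\end{proof}

\begin{remark}
Since $\Q\subset\Sb$, the corollary says that $\V_r$ and $\Q$ extend asymptotically equally far in the direction of $T$. For a Gaussian matrix, (\ref{holder}) and the quarter circle law give $\kappa\ge(\frac8{3\pi})^2-o(1)>\frac23$. So the boundary point of $\Q$ in a uniformly random direction, which is nonlocal by \cite{GLPV}, belongs to $(1+o(1))\V_3$ with high probability. For a Haar orthogonal matrix $\kappa=1$, and $r=2$ is enough.
\end{remark}

\section{The uniform measure on $\Q$: Proof of Theorem \ref{main}}\label{uniform}

The uniform measure on $\Q$ is not bi-orthogonally invariant, but the one on $\Sb$ is. We first prove estimates for $\Sb$ that fail with probability $e^{-cn^2}$. We then show that $\Q$ occupies enough of $\Sb$ for them to be transferred.

\begin{prop}\label{ball}
Let $T$ be uniform in $\Sb$, let $\delta>0$ and let $0<\lambda<\sqrt{16/15}$. There is $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn^2}$,
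$$\dist(T,\V_3)\le\delta\qquad\text{and}\qquad T\notin\lambda\Loc.$$
\end{prop}

\begin{proof}
Let $\beta=1-\lambda\sqrt{15/16}>0$. We may assume $\delta<\beta/2$. Write $T=U\Sigma V^t$, and put $\Sigma_0=\min(\Sigma,4)$ and $\Sigma_1=\Sigma_0/\tau(\Sigma_0)$. By Theorem \ref{ullman} and (\ref{moments}), outside an event of probability $e^{-cn^2}$ we have
$$\tau(\Sigma_0)\ge1-\frac\delta4,\qquad\tau(\Sigma_0^{1/2})\ge0.9.$$
Fix such a $\Sigma$. Since $\tau(\Sigma)\le1$, we have $\|\Sigma-\Sigma_1\|_1\le\delta n/2$ and $\Sigma_0\le\Sigma_1\le8I$. As $0.9^2>\frac23$, the matrix $\Sigma_1$ satisfies (\ref{cond}) with $r=3$. Theorem \ref{core} with $\epsilon=\delta/2$ gives the first assertion.

For the second one, let $f(U,V)=\dist(U\Sigma_1V^t,\lambda\Loc)$. Testing against the orthogonal matrix $UV^t$, we get
$$f(U,V)\ge1-\frac\lambda n\max_{S\in\Loc}\langle UV^t,S\rangle.$$
By Proposition \ref{local}(iii), $\E f\ge\beta-o(1)$ uniformly in $\Sigma_1$. The function $f$ is $O(n^{-1/2})$-Lipschitz, and it satisfies the invariance assumption of Proposition \ref{conc} by the symmetries of $\Loc$. Hence $f\ge\beta/2$ outside an event of probability $e^{-cn^2}$, and then $\dist(T,\lambda\Loc)\ge\beta/2-\delta/2>0$.
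\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\epsilon>0$. By Proposition \ref{ball} and Lemmas \ref{flat} and \ref{clean}, a uniform point of $\Sb$ belongs to $(1+5\epsilon)\V_3$ with high probability. Thus $(1+5\epsilon)^{n^2}\vol(\V_3)\ge\frac12\vol(\Sb)$ for large $n$. As $\epsilon$ is arbitrary,
\begin{equation}\label{volumes}
\vol(\Sb)\ge\vol(\Q)\ge\vol(\V_3)\ge e^{-o(n^2)}\vol(\Sb).
\end{equation}
This proves c).

By (\ref{volumes}), an event of probability at most $e^{-cn^2}$ for the uniform measure on $\Sb$ has probability at most $e^{-cn^2+o(n^2)}$ for the uniform measure on $\Q$. So Proposition \ref{ball} remains true for $\gamma$. Its second assertion, with $\lambda^{-1}=\sqrt{15/16}+\epsilon$, is a). For b), Lemma \ref{flat} provides $\delta<\epsilon/5$ such that $\gamma$ is $(\delta,\epsilon/5)$-flat with high probability. We also have $\dist(\gamma,\V_3)\le\delta^2$ with high probability. Lemma \ref{clean} then gives $\gamma\in(1+\epsilon)\V_3$, and hence $(1-\epsilon)\gamma\in\V_3$.
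\end{proof}

\begin{remark}
Combining (\ref{volumes}) with the asymptotic volume of the trace norm ball \cite{KPT2}, we obtain
$$\vol(\Q)^{1/n^2}\sim\vol(\V_3)^{1/n^2}\sim\frac{\pi^{3/2}e^{1/4}}{\sqrt{2n}}.$$
\end{remark}

\section{An upper bound for the entanglement: Part a) of Theorem \ref{vectors}}\label{upper}

We realize the vectors $u_i$ and $v_j$ as the normalized rows of two independent $n\times m$ standard Gaussian matrices $G$ and $H$. The matrix $T=\frac1mGH^t$ is bi-orthogonally invariant. With high probability all the rows of $G$ and $H$ have norm $(1+o(1))\sqrt m$, so that
\begin{equation}\label{rescale}
\gamma=D_1TD_2\quad\text{with $D_1,D_2$ diagonal and }\|D_i-I\|_\infty=o(1).
\end{equation}

Let $\sigma_1,\dots,\sigma_m$ be the nonzero singular values of $T$, let $z_k=\frac mn\sigma_k$, and denote the average over $k\le m$ by a bar. The $z_k^2$ are the eigenvalues of the product of the independent Wishart matrices $G^tG/n$ and $H^tH/n$. These are asymptotically free, with first two moments $1$ and $1+\alpha$ and with norm $(1+\sqrt\alpha)^2+o(1)$. Hence, with high probability,
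$$\overline{z^2}=1+o(1),\qquad\overline{z^4}=1+2\alpha+o(1),\qquad\max_kz_k\le4+o(1).$$
It follows that $\overline{(z^2-1)^2}=2\alpha+o(1)$ and $\overline{(z-1)^2}=2(1-\bar z)+o(1)$. Since $1\le(z_k+1)^2\le25+o(1)$ and $\|T\|_1/n=\bar z$, we get
\begin{equation}\label{trace}
1-\alpha-o(1)\le\frac{\|T\|_1}n\le1-\frac\alpha{25}+o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{vectors} a)]
With high probability $\bar z\ge\overline{z^2}/\max_kz_k\ge\frac14-o(1)$, so $\|T\|_\infty\le\Lambda\|T\|_1/n$ for some $\Lambda=\Lambda(\alpha)$. By (\ref{holder}),
$$\kappa(T)\ge\frac mn\cdot\frac{\big(\overline{z^2}\big)^2}{\overline{z^4}}=\frac\alpha{1+2\alpha}-o(1),$$
which exceeds $2/r$ when $r>\frac2\alpha+4$. Corollary \ref{invariant} and (\ref{trace}) give $T\in(1-\frac\alpha{30})\V_r$, and then $\gamma\in\V_r$ by (\ref{rescale}). For $r=\lfloor2/\alpha\rfloor+5$, the number of EPR pairs is $\lfloor r/2\rfloor\le\frac1\alpha+3$.
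\end{proof}

\section{A lower bound for the entanglement: Part b) of Theorem \ref{vectors}}\label{lower}

A realization of $\gamma$ provides observables only for the $2n$ sampled vectors. We first show that these behave like a continuous Gaussian family, and then that such a family needs a large dimension. The error in the first step must not depend on the dimension. We denote by $W_2$ the quadratic Wasserstein distance. For matrices $L$ with all singular values equal, the next lemma corresponds to a bound of Montanari and Zhou \cite{MZ}.

\begin{lemma}\label{pursuit}
There is a universal constant $C$ with the following property. Fix $\alpha\in(0,1]$ and $D\ge1$, and let $g_1,\dots,g_n\in\R^m$ be the rows of $G$. With high probability, every $D\times m$ matrix $L$ with $\|L\|_2\le1$ satisfies
$$W_2\Big(\frac1n\sum_{i=1}^n\delta_{Lg_i},\,N(0,LL^t)\Big)\le C\sqrt\alpha.$$
\end{lemma}

\begin{proof}
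After a rotation of $\R^D$, the rows of $L$ are orthogonal. For $b\ge0$, let $L_b$ consist of the $D_b$ rows whose norms lie in $(2^{-b-1},2^{-b}]$. Then $\|L_b\|_\infty\le2^{-b}$ and $\sum_b4^{-b}D_b\le4$. Choose $K$ with $4^{-K}D\le\alpha$. The number of possible patterns $(D_0,\dots,D_K)$ does not depend on $n$, so we may fix one.

For $b\le k\le K$ we choose $L_{b,k}$ with $\|L_b-L_{b,k}\|_\infty\le2^{-b}4^{b-k-1}$ from a deterministic net of at most $(3\cdot4^{k-b+1})^{mD_b}$ matrices. The list $\omega_k=(L_{b,j})_{b\le j\le k}$ takes at most $e^{3mM_k}$ values, where
$$M_k=\sum_{b\le k}(k-b+1)^2D_b,\qquad\sum_k4^{-k}M_k\le12.$$
Let $E_k\subset\R^m$ be the span of the rows of the matrices in $\omega_k$, with $E_{-1}=\{0\}$. Let the columns of $\Theta_k$ form an orthonormal basis of $E_k\ominus E_{k-1}$, chosen as a function of $\omega_k$. These spaces have dimension bounded independently of $n$, and indices with $E_k=E_{k-1}$ are omitted. For $k>b$ we have $L_{b,k-1}\Theta_k=0$. Therefore, for all $b$ and all $k\le K$,
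\begin{equation}\label{decay}
\|L_b\Theta_k\|_\infty\le2^{-k}2^{-|k-b|}.
\end{equation}

For fixed lists, the matrices $G\Theta_k$ are independent standard Gaussian matrices. We construct recursively matrices $Z_k$ of the same shapes, with $Z_k$ depending only on $\omega_k$ and $G\Theta_0,\dots,G\Theta_k$. They will have the property that the empirical law of the rows of $(Z_0,\dots,Z_k)$ is within $\delta_{k,n}$ of the standard Gaussian law in $W_2$, where $\delta_{k,n}$ is deterministic and tends to zero with $n$.

Given $Z_0,\dots,Z_{k-1}$, let $\mathcal G$ be the closed set of the matrices $Z_k$ that have this property. By the law of large numbers, $\delta_{k,n}\to0$ can be chosen so that $\mathcal G$ always has Gaussian measure at least $\frac12$. Let $Z_k$ be a point of $\mathcal G$ nearest to $G\Theta_k$. Since $G\Theta_k$ is independent of $\mathcal G$, the Gaussian isoperimetric inequality gives
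$$\Pr\big(\|G\Theta_k-Z_k\|_2^2>8mM_k\big)\le e^{-4mM_k}.$$
By a union bound, with high probability none of these events occurs, for any $k\le K$ and any $\omega_k$. In that case (\ref{decay}) and Young's convolution inequality yield
$$\Big\|\sum_k(G\Theta_k-Z_k)(L\Theta_k)^t\Big\|_2^2\le8m\sum_b\Big(\sum_k2^{-|k-b|}2^{-k}\sqrt{M_k}\Big)^2\le8\cdot9\cdot12\,m.$$

Let $p$ be the projection onto $E_K$. The rows of $\sum_kZ_k(L\Theta_k)^t$ have an empirical law within $o(1)$ of $N(0,LpL^t)$. Hence the lemma holds with $Lp$ in place of $L$. Finally, $\|L(I-p)\|_2^2\le4^{-K}D\le\alpha$, and $\|G\|_\infty\le3\sqrt n$ with high probability. So replacing $Lp$ by $L$ moves both measures by $O(\sqrt\alpha)$.
\end{proof}

The second step follows the approach of \cite{Ts,Sl,OV}, in which a dimension bound is derived from anticommutation relations. We measure the dimension by the entropy of a random product of observables. For a unit vector $\psi\in\C^d\otimes\C^d$, let $\mathcal A_\psi$ and $\mathcal B_\psi$ be the sets of vectors $(A\otimes I)\psi$ and $(I\otimes B)\psi$, where $A$ and $B$ range over the self-adjoint unitaries.

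\begin{lemma}\label{dimension}
Let $\xi$ be a centered Gaussian vector in the real Hilbert space underlying $\C^d\otimes\C^d$. Suppose that its mean square distances to $\mathcal A_\psi$ and to $\mathcal B_\psi$ are at most $\delta>0$. Then $\delta\log(2d)\ge c$ for a universal constant $c>0$.
\end{lemma}

\begin{proof}
Choose measurably $A=A(\xi)$ and $B=B(\xi)$ that realize the two distances, and regard them as commuting operators on $\C^d\otimes\C^d$. We write $\approx$ when the mean square distance is $O(\delta)$, with a universal constant. Thus $A\psi\approx\xi\approx B\psi$ and $AB\psi\approx\psi$.

Let $\xi'$ be an independent copy of $\xi$, with observables $A',B'$. Let $B''=B((\xi+\xi')/\sqrt2)$ and $S=(A+A')/\sqrt2$. Since $(\xi+\xi')/\sqrt2$ has the law of $\xi$, we have $S\psi\approx B''\psi$. Hence $S^2\psi\approx B''S\psi\approx\psi$, that is, $AA'\psi\approx-A'A\psi$. It follows that
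$$A'B'A\psi=A'AB'\psi\approx A'AA'\psi\approx-A\psi.$$

Take independent copies $(A_s,B_s)$ of $(A,B)$ and let $W=A_t\cdots A_1$ and $W'=B_t\cdots B_1$. Then $\E WW'=\Phi^t$, where $\Phi=\E AB$ is a self-adjoint contraction. As in the proof that Hilbert space has Markov type $2$ \cite{Ba}, we use that $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$. Applying this to $\Phi$ at the vector $\psi$, and to $-\Phi$ at the vector $A\psi$, we get
$$\E|WW'\psi-\psi|^2=O(t\delta),\qquad\E|WW'A\psi-(-1)^tA\psi|^2=O(t\delta).$$
So $AWW'\psi$ and $(-1)^tWW'A\psi$ are at mean square distance $O(t\delta)$. The unitary $W'$ commutes with $A$ and $W$ and can be cancelled. Multiplying by $B$, we obtain
$$\E|ABW\psi-(-1)^tW\psi|^2=O((t+1)\delta).$$

Let $\rho_t=\E\,W\psi\psi^*W^*$ and $t_0=\lfloor c_1/\delta\rfloor$, where $c_1$ is a small universal constant. If $t_0\ge1$, the last estimate gives $(-1)^t\E\Tr(\rho_tAB)\ge\frac12$ for $0\le t\le t_0$. The state $A\rho_tA$ gives the observable $AB$ the same expectation as $\rho_t$ does. Consequently $\E\|A\rho_tA-\rho_{t+1}\|_1\ge1$ for $t<t_0$. Since $\rho_{t+1}=\E A\rho_tA$, Pinsker's inequality bounds the increase of the von Neumann entropy $\mathsf S$ from below:
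$$\mathsf S(\rho_{t+1})-\mathsf S(\rho_t)=\E\,D(A\rho_tA\,\|\,\rho_{t+1})\ge\frac12.$$
The entropy never exceeds $2\log d$. Hence $t_0\le4\log d$, which is also true if $t_0=0$, and so $c_1/\delta\le4\log(2d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{vectors} b)]
We may assume $\alpha\le\frac12$. Write $T=U_0\Sigma_0V_0^t$, where $\Sigma_0$ is a positive diagonal $m\times m$ matrix and $U_0,V_0$ are $n\times m$ isometries with the same ranges as $G$ and $H$. With high probability, the following facts hold.
\begin{itemize}
\item $\langle U_0V_0^t,\gamma\rangle\ge(1-2\alpha)n$, by (\ref{rescale}) and (\ref{trace}).
\item The singular values of $G/\sqrt n$ and $H/\sqrt n$ are within $2\sqrt\alpha$ of $1$. By the polar decomposition, there are then $\Omega_1,\Omega_2\in\mathcal O(m)$ such that $\|U_0-G\Omega_1/\sqrt n\|_\infty$ and $\|V_0-H\Omega_2/\sqrt n\|_\infty$ are at most $2\sqrt\alpha$.
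\item The conclusion of Lemma \ref{pursuit} holds for $G$ and for $H$, with $D=2d^2$.
\end{itemize}

Suppose that in addition $\gamma\in\Q_d$. By convexity, there are a pure state $\psi$ and vectors $a_i\in\mathcal A_\psi$, $b_j\in\mathcal B_\psi$ such that the $n\times D$ real matrices $\mathbf a,\mathbf b$ with these rows satisfy $\langle U_0V_0^t,\mathbf a\mathbf b^t\rangle\ge(1-2\alpha)n$. Put $y=U_0^t\mathbf a$ and $y'=V_0^t\mathbf b$. Then
$$\|\mathbf a-U_0y\|_2^2+\|\mathbf b-V_0y'\|_2^2+\|y-y'\|_2^2=2n-2\langle y,y'\rangle\le4\alpha n.$$
Define $L_k=(\Omega_ky)^t/\sqrt n$ for $k=1,2$. We have $\|L_k\|_2\le1$ and $L_1L_1^t=L_2L_2^t$, and
$$\|\mathbf a-GL_1^t\|_2^2=O(\alpha n),\qquad\|\mathbf b-HL_2^t\|_2^2=O(\alpha n),$$
with universal constants. By Lemma \ref{pursuit}, a Gaussian vector with covariance $L_1L_1^t$ is at mean square distance $O(\alpha)$ from both $\mathcal A_\psi$ and $\mathcal B_\psi$. Lemma \ref{dimension} now shows that $\alpha\log(2d)$ is bounded below by a positive universal constant. Any smaller constant $c_0$ gives the statement.
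\end{proof}

\end{document}
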